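# An Asymptotically Sharp Speed Limit for Evolution Strategies with Line Search on the Sphere Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much a line search for the mean can achieve in an Evolution Strategy with recombination that minimizes the sphere function with $\lambda$ independent isotropic Gaussian samples. In dimension $n\ge5$, with a step-size of $\alpha$ times the distance to the optimum, the expected log-progress per iteration is at most $\frac12\ln((n+\lambda K_n(\alpha))/\nu_n)$. Here $K_n$ is an explicit one-dimensional integral and $n-2<\nu_n<n-1$. The bound holds for every $\lambda$, every learning rate rule and all real weights computed from the $f$-values. Fixed rank-based weights of both signs attain it up to $o(1)$ as $\lambda\to\infty$. With optimized real weights and $\lambda\to\infty$, a vanishing step-size is optimal up to $o(1)$ if and only if $n\ge7$.

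For the usual logarithmic weights, the optimal $\alpha$ with perfect line search is asymptotic to $a_\infty/n$, with $a_\infty\approx1.9$, when $n$ and $\lambda$ tend to infinity at any relative speed. This establishes asymptotically an observation of Gissler, Auger and Hansen: with line search, the optimal step-size does not grow with the population size. In the same limit, the speedup over learning rate one, at most 72% in their experiments, is at least of order $\sqrt n\,\ln(1+\lambda/n)$.

## CCS CONCEPTS

• **Theory of computation → Bio-inspired optimization**.

## KEYWORDS

Evolution Strategy, line search, lower bound, step-size, population size

## 1 INTRODUCTION

Evolution Strategies (ES) minimize a function $f:\mathbb R^n\to\mathbb R$ without derivatives by sampling around a mean that they move towards the better samples. Given a mean $X_t$ and a step-size $\sigma_t>0$, an ES with recombination draws independent vectors $U^1,\dots,U^\lambda\sim\mathcal N(0,I_n)$, finds the permutation $\varphi$ that sorts the values $f(X_t+\sigma_tU^i)$ increasingly, and sets

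$$X_{t+1}=X_t+\kappa_{t+1}\sigma_t\sum_{i=1}^\lambda w_iU^{\varphi(i)} . \tag{1}$$

The usual choices are the learning rate $\kappa_{t+1}=1$ and the *logarithmic weights* $w_i\propto\max(0,\ln\frac{\lambda+1}{2i})$, scaled to sum to one. Throughout, $f$ is the sphere function $f(x)=\|x\|^2$.

Learning rates below one have been analyzed as a remedy for noise [5]. Gissler, Auger and Hansen [8] choose $\kappa_{t+1}$ by a half-line search. For $\sigma_t=\alpha\|X_t\|$ they prove linear convergence, extending [11], and compute the limit of the rate for $n\to\infty$ at fixed $\lambda$. Their simulations, with up to 16 parents, lead to three observations. A perfect, cost-free line search gains up to 72%. It weakens the dependency of the rate on $\alpha$ without removing it. Finally, the optimal step-size no longer grows with the population size.

We ask how far these findings can be improved by other weights, step-size rules and population sizes. Algorithm 1 therefore leaves these choices open. They must be measurable, and they may use the location of the optimum.

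> **Algorithm 1** ES with arbitrary step-size, weights and learning rate
>
> **Require:** $X_0\in\mathbb R^n\setminus\{0\}$. For $t=0,1,2,\dots$:
> 1. Choose $\sigma_t>0$ from the past.
> 2. Draw $U^1,\dots,U^\lambda\sim\mathcal N(0,I_n)$, independently of each other and of the past.
> 3. Choose $w_1,\dots,w_\lambda\in\mathbb R$ from the past and the values $f(X_t+\sigma_tU^i)$.
> 4. Choose $\kappa_{t+1}\in\mathbb R$ in any way.
> 5. Compute $X_{t+1}$ by Eq. (1).

We measure speed by the *log-progress* $\ln(\|X_t\|/\|X_{t+1}\|)$. Its expectation, divided by the number of evaluations per iteration, is the convergence rate CR of [8]. Our main result bounds this expectation for $n\ge5$ by

$$\frac12\ln\frac{n+\lambda K_n(\alpha)}{\nu_n},\qquad \alpha=\frac{\sigma_t}{\|X_t\|},\qquad \nu_n=\exp\mathbb E\ln\chi^2_{n-1}. \tag{2}$$

We call $K_n(\alpha)$, defined in Eq. (4), the *efficiency* of an offspring. For $n\ge7$ and all $\alpha>0$,

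$$\frac1{1+(n+2)\alpha^2/2}\le K_n(\alpha)<\frac1{1+(n-7)\alpha^2/2}, \tag{3}$$

whereas for $n\le6$ the efficiency exceeds one at small step-sizes.

Several earlier works are close. Jägersküpper [10] proves that $\Omega(n)$ line searches along isotropic directions are needed to halve the distance to the optimum. This does not cover directions formed by selection and recombination. Fournier and Teytaud [7] bound the progress per iteration of general comparison-based algorithms on the sphere by $O(\ln\lambda)$. Meunier et al. [13] reach $f$-values of order $1/\lambda$ by averaging the best uniform samples from a ball. These results give orders of growth, but neither the dependency on a Gaussian step-size nor the constants in Eq. (2).

Arnold [3] finds the optimal weights in infinite dimension. Akimoto, Auger and Hansen [1] derive the quality gain in finite dimension, with an error that vanishes for large constant learning rates, which corresponds to $\alpha\to0$. The factor $1+n\alpha^2/2$ appears in Beyer's approximate progress rate [6]. Omeradzic and Beyer [14] deduce from this approximation that the progress with learning rate one saturates at order $n^{-1/2}$. To our knowledge, the bound (2), its sharpness, the threshold at dimension seven and the optimal step-size with line search are new.

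Section 2 proves the bounds (2) and (3). Section 3 proves sharpness in fixed dimension and derives the threshold. Section 4 lets $n$ and $\lambda$ grow together and locates the optimal step-size. Section 5 discusses the results and their limits.

*Notations.* Let $n\ge2$ and $d=n-1$. We write $x_+=\max(x,0)$, $\|\cdot\|_p$ for the $L^p$-norm of a random variable, and $\Phi$ for the standard normal distribution function. For a function $\psi$ of one sample, $\psi_i$ is its value at $U^i$ and $\psi_{(i)}$ its value at $U^{\varphi(i)}$. The digamma function lies strictly between $\ln(x-\frac12)$ and $\ln x$, hence $n-2<\nu_n<n-1$.

The $i$-th smallest of $\lambda$ independent standard normal variables is $\mathcal N_{i:\lambda}$. We use the classical fact that $p\mapsto\mathbb E\mathcal N_{\lceil\lambda p\rceil:\lambda}$ converges to $\Phi^{-1}$ in $L^2(0,1)$ as $\lambda\to\infty$, cf. [9].

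## 2 A BOUND ON THE PROGRESS WITH ANY LEARNING RATE

In this section, we condition on the $f$-values. The weights are then fixed, while the samples remain independent and random within their level sets. No learning rate can remove the part of this randomness that is orthogonal to the gradient.

After rotating and scaling, the mean is $\rho e_1$ with $\rho=1/\alpha$, and the step-size is one. We split a sample as $U=(Z,V)\in\mathbb R\times\mathbb R^d$ and define

$$R=\|\rho e_1+U\|,\qquad m=\mathbb E[Z\mid R],\qquad T=1+\alpha m,\qquad K_n(\alpha)=\mathbb E\Big[\frac{m^2}{T}\Big]. \tag{4}$$

Given $R$, the vector $(\rho e_1+U)/R$ has the von Mises–Fisher distribution, with density proportional to $x\mapsto e^{zx_1}$ on the unit sphere, where $z=\rho R$. Its first coordinate has mean $A(z)=I_{n/2}(z)/I_{n/2-1}(z)\in(0,1)$, a ratio of modified Bessel functions, and variance $A'(z)>0$. The function $A$ is odd and analytic on $\mathbb R$, and

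$$A'=1-A^2-\frac{d}{z}A,\qquad A'(0)=\frac1n . \tag{5}$$

We set $u=zA(z)$ and $\theta=zA'(z)/A(z)$. Estimates like those in the next lemma, and their derivation from Eq. (5), are classical [2, 15].

**Lemma 2.1.** *(i) We have $T=\alpha^2u>0$, $z^2=u(u+d+\theta)$, $m'(R)=A(1+\theta)$, and*

$$\operatorname{Var}(Z\mid R)=T\theta,\qquad \mathbb E[\|V\|^2\mid R]=d\,T .$$

*(ii) The function $\theta$ is nonincreasing in $z$, and $\frac d{2u+d}\le\theta\le1$. If $n\ge4$, then also $\theta\le\frac d{2u+d-2}$.*

*Proof.* Part (i) follows from Eq. (5) and the identities $\rho+m=RA$, $\operatorname{Var}(Z\mid R)=R^2A'$ and $\mathbb E[\|V\|^2\mid R]=R^2(1-A^2-A')$.

Since $zu'(z)=u(1+\theta)>0$, we may regard $\theta$ as a function of $u\ge0$, with $\theta(0)=1$ and derivative $\dot\theta$. Differentiating $z^2=u(u+d+\theta)$ gives

$$u(1+\theta)\dot\theta=H,\qquad H:=(d+\theta)(1-\theta)-2u\theta . \tag{6}$$

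As $H<0$ wherever $\theta>1$, we have $\theta\le1$. At a zero $u>0$ of $\dot\theta$, Eq. (6) gives $u(1+\theta)\ddot\theta=-2\theta<0$. Thus $\theta$ has no interior local minimum. It starts at its maximal value, so it is nonincreasing. Now $H\le0$ yields $2u\theta\ge d(1-\theta)$, which is the lower bound.

For $d\ge3$, let $\bar\theta=d/(2u+d-2)$, so that $\bar\theta(0)>1$. At a first point where $\theta=\bar\theta$, we would have $H=-\bar\theta(1+\bar\theta)$. Then $\dot\theta=-\bar\theta/u$ would be smaller than the derivative $-2\bar\theta/(2u+d-2)$ of $\bar\theta$. This is impossible at a first contact from below. □

The next lemma shows that, in logarithmic mean, the orthogonal part of the step is at least as long as a Gaussian vector of equal variance. The use of the sign of the bi-Laplacian for such comparisons comes from work on Khinchin inequalities [4]. We write $\mathbf R=(R_1,\dots,R_\lambda)$.

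**Lemma 2.2.** *Let $n\ge5$ and let the $w_i$ be functions of $\mathbf R$ with $\sum_iw_i^2T_{(i)}=1$. Then*

$$\mathbb E\Big[\ln\Big\|\sum_iw_iV_{(i)}\Big\|^2\;\Big|\;\mathbf R\Big]\ge\ln\nu_n .$$

*Proof.* All expectations are conditional on $\mathbf R$. The $V_{(i)}$ are then independent and isotropic. Each has, on the ball $\|v\|<R$, a density proportional to $\cosh(\rho y)/y$, where $y=(R^2-\|v\|^2)^{1/2}$. The function $\sinh(\rho y)$ vanishes on the boundary and has gradient $-\rho v\cosh(\rho y)/y$. Integration by parts gives, for smooth vector fields $F$,

$$\mathbb E\langle V,F(V)\rangle=\mathbb E[k(V)\operatorname{div}F(V)],\qquad k(v)=\frac{y\tanh(\rho y)}\rho . \tag{7}$$

The function $k$ decreases with $\|v\|$, and the choice $F(v)=v$ shows that $\mathbb Ek(V)=T$.

For $\varepsilon>0$ and $x\in\mathbb R^d$, let $g(x)=\ln D$ with $D=\|x\|^2+\varepsilon$. Since $d\ge4$,

$$\Delta^2g=-\frac{4(d-2)(d-4)}{D^2}-\frac{32(d-4)\varepsilon}{D^3}-\frac{96\varepsilon^2}{D^4}\le0 .$$

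Let $W$ be isotropic and square integrable, let $G\sim\mathcal N(0,I_d)$, and let $V,W,G$ be independent. For $w\in\mathbb R$ and $t\in[0,1]$, put $Y_t=W+w\sqrt t\,V+w\sqrt{(1-t)T}\,G$. Eq. (7) and Gaussian integration by parts give, for $0<t<1$,

$$\partial_t\,\mathbb Eg(Y_t)=\frac{w^2}2\,\mathbb E\big[(k(V)-T)\,\Delta g(Y_t)\big].$$

The function $v\mapsto\mathbb E[\Delta g(Y_t)\mid V=v]$ is smooth, radial and superharmonic, hence nonincreasing in $\|v\|$. The last expectation is thus the covariance of two nonincreasing functions of $\|V\|$, which is nonnegative. Therefore $\mathbb Eg(Y_1)\ge\mathbb Eg(Y_0)$.

We replace the $V_{(i)}$ by Gaussian vectors one at a time and obtain $\mathbb Eg(\sum_iw_iV_{(i)})\ge\mathbb Eg(G)\ge\ln\nu_n$. Monotone convergence for $\varepsilon\downarrow0$ concludes. □

We describe the recombined step by

$$L=-\sum_iw_iZ_{(i)},\qquad \bar L=\mathbb E[L\mid\mathbf R]=-\sum_iw_im_{(i)},\qquad Q=\Big\|\sum_iw_iV_{(i)}\Big\|^2 .$$

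**Theorem 2.3.** *Consider Algorithm 1 on the sphere function with $n\ge5$ and $\lambda\ge1$. Let $\mathcal F_t$ denote the past, including $\sigma_t$. Then*

$$\mathbb E\Big[\ln\frac{\|X_t\|}{\|X_{t+1}\|}\;\Big|\;\mathcal F_t\Big]\le\frac12\ln\frac{n+\lambda K_n(\sigma_t/\|X_t\|)}{\nu_n}.$$

*Proof.* We fix the past, so that the weights are functions of $\mathbf R$. Let $\Lambda=\sum_im_i^2/T_i$. We show that the expected log-progress given $\mathbf R$ is at most $\frac12\ln((n+\Lambda)/\nu_n)$. Jensen's inequality and $\mathbb E\Lambda=\lambda K_n$ then give the theorem.

The claim is clear if all weights vanish. Otherwise, the line through $\rho e_1$ in the direction of the step has squared distance $\rho^2Q/(L^2+Q)$ from the optimum. For every learning rate, the log-progress is thus at most

$$\tfrac12\ln(L^2+Q)-\tfrac12\ln Q . \tag{8}$$

This quantity does not depend on the scale of the weights, so we assume $\sum_iw_i^2T_{(i)}=1$. By Lemma 2.1 and the Cauchy–Schwarz inequality,

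$$\mathbb E[(L-\bar L)^2+Q\mid\mathbf R]=\sum_iw_i^2T_{(i)}(\theta_{(i)}+d)\le n,\qquad \bar L^2\le\Lambda . \tag{9}$$

Hence $\mathbb E[L^2+Q\mid\mathbf R]\le n+\Lambda$. We apply Jensen's inequality to the first term of (8) and Lemma 2.2 to the second. □

### 2.1 The Efficiency of an Offspring

The variable $R$ has the noncentral chi density

$$p_n(r)=\rho\,(r/\rho)^{n/2}e^{-(r^2+\rho^2)/2}I_{n/2-1}(\rho r),$$

which is of order $r^{n-1}$ near zero. It satisfies $Tp_n=p_{n+2}$ and $rp_n'=(d+u-r^2)p_n$. With Eq. (5), the latter gives $(Ap_n)'=-mp_n$, where the derivative is taken in $r$. Integrating $(\psi p_n/r)'$ yields

$$\mathbb E\psi(R)=\mathbb E\,\frac{R\psi'(R)+(n-2+u)\psi(R)}{R^2}. \tag{10}$$

We use Eq. (10) only for $n\ge5$ and for $\psi=1$, $(n-2+u)/r^2$ and $(1+\theta)/r^2$. In these cases the boundary terms vanish.

**Lemma 2.4.** *We have $K_2=\infty$ and, for $n\ge3$,*

$$K_n(\alpha)=\rho^2\,\mathbb E\,\frac{1+\theta}{R^2}. \tag{11}$$

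*For $n\ge5$, moreover, $\alpha^2K_n(\alpha)\le2/(n-2)$.*

*Proof.* As $r\to0$, we have $m\to-\rho$ and $T\sim r^2/n$, hence $K_2=\infty$. For $n\ge3$, we integrate $K_n=-\int(m/T)(Ap_n)'$ by parts. The boundary term at zero is $O(r^{n-2})$. Eq. (11) follows from $(m/T)'=A(1+\theta)/T^2$ and $A/T=\rho/R$. Finally, $\theta\le1$, and Eq. (10) with $\psi=1$ gives $\mathbb ER^{-2}\le1/(n-2)$. □

**Theorem 2.5.** *The lower bound in Eq. (3) holds for all $n\ge2$, and the upper bound for all $n\ge7$. If $n\le6$, then $K_n(\alpha)>1$ for all sufficiently small $\alpha>0$.*

*Proof.* *Lower bound.* Under $p_{n+2}$, the variable $R^2$ has mean $M=\rho^2+n+2$ and variance $4\rho^2+2n+4$. Since $\mathbb E[m(R^2-M)]=\mathbb E[ZR^2]=2\rho$, the Cauchy–Schwarz inequality gives

$$4\rho^2\le K_n\,\mathbb E[T(R^2-M)^2]=K_n\,(4\rho^2+2n+4).$$

*Upper bound.* We apply Eq. (10) to $\psi=1$, then to $\psi=(n-2+u)/r^2$, and use $z^2=u(u+d+\theta)$:

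$$1=\mathbb E\,\frac{n-2+u}{R^2}=\mathbb E\,\frac{(n-4)(n-2+u)+z^2}{R^4}.$$

Eq. (11) reads $K_n=\mathbb E[z^2(1+\theta)/R^4]$. Because $\theta$ is nonincreasing, Eq. (10) also gives

$$\alpha^2K_n=\mathbb E\,\frac{1+\theta}{R^2}\le\mathbb E\,\frac{(1+\theta)(n-4+u)}{R^4}.$$

With $b=(n-7)/2\ge0$, we obtain $1-(1+b\alpha^2)K_n\ge\mathbb E[\Xi/R^4]$, where

$$\Xi=\frac d2\Big(u+n-\frac{12}d\Big)-\theta\,\big(z^2+b(n-4+u)\big).$$

Here $12/d\le2$, and Lemma 2.1 gives $z^2\le u(u+n)$ and $\theta\le\frac{d/2}{u+b+2}$. Therefore

$$\frac{2(u+b+2)}d\,\Xi\ \ge\ (u+n-2)(u+b+2)-u(u+n)-b(n-4+u)=2b+2(n-2)>0 .$$

*Small dimensions.* By Lemma 2.4, we may assume $n\ge3$. Let $\alpha\to0$ and write $R^2=(\rho^2+n)(1+\delta)$. Then $\mathbb E\delta=0$, $\mathbb E\delta^2=4\alpha^2+O(\alpha^4)$ and $\mathbb E\delta^3=O(\alpha^4)$. From $(1+\delta)^{-1}\ge1-\delta+\delta^2-\delta^3$ we get

$$\rho^2\,\mathbb ER^{-2}\ge1+(4-n)\alpha^2+O(\alpha^4).$$

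Furthermore, $\theta\ge d/(2\rho R+d)$ and $R/\rho\to1$ almost surely. Fatou's lemma gives $\liminf\rho^4\,\mathbb E[\theta/R^2]\ge d/2$. Hence

$$\liminf_{\alpha\to0}\frac{K_n(\alpha)-1}{\alpha^2}\ge4-n+\frac{n-1}2=\frac{7-n}2 . \qquad\square$$

We can sum Theorem 2.3 over the iterations, because each log-progress is bounded above by the nonnegative integrable variable (8). This gives a lower bound on the distance to the optimum.

**Corollary 2.6.** *Let $n\ge7$ and $\alpha\ge0$. If Algorithm 1 keeps $\sigma_t\ge\alpha\|X_t\|$, which is no restriction for $\alpha=0$, then*

$$\mathbb E\ln\frac{\|X_t\|}{\|X_0\|}\ge-\frac t2\ln\Big(\frac n{\nu_n}+\frac{\lambda}{\nu_n\,(1+(n-7)\alpha^2/2)}\Big).$$

## 3 PERFECT LINE SEARCH WITH LARGE POPULATIONS

From now on, the weights $\mathbf w\in\mathbb R^\lambda\setminus\{0\}$ are fixed and $\sigma_t=\alpha\|X_t\|$. A perfect half-line search attains (8) if $L>0$ and does not move otherwise. Its expected log-progress is

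$$\mathrm{LP}(\alpha,\mathbf w)=\frac12\,\mathbb E\ln\Big(1+\frac{L_+^2}Q\Big), \tag{12}$$

which is $\lambda$ times the convergence rate in [8, Theorem 3.3]. We write $\mathrm{LP}^*(\alpha)=\sup_{\mathbf w}\mathrm{LP}(\alpha,\mathbf w)$.

The samples are ranked by $Z_i+\frac\alpha2\|U^i\|^2$, and this also defines Eq. (12) for $\alpha=0$. At any given $\alpha$, the ranking is almost surely locally constant. The integrand is dominated by a sum of $\lambda!$ integrable variables, one for each permutation. Hence $\mathrm{LP}(\cdot,\mathbf w)$ is continuous on $[0,\infty)$.

**Lemma 3.1.** *For $p\ge2$, we have $\|\bar L-\mathbb EL\|_p\le C_p\|\mathbf w\|$, where $C_p$ depends only on $p$.*

*Proof.* By Lemma 2.1, $m$ is an increasing 2-Lipschitz function of $R$. Thus the $m_{(i)}$ are the order statistics of the $m_i$. Sorting does not increase Euclidean distances, so $\bar L$ is a $2\|\mathbf w\|$-Lipschitz function of $(U^1,\dots,U^\lambda)$. Gaussian concentration gives the claim. □

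We now construct weights that attain the bound (2).

**Theorem 3.2.** *For fixed $n\ge2$ and $\alpha>0$,*

$$\liminf_{\lambda\to\infty}\Big(\mathrm{LP}^*(\alpha)-\frac12\ln\lambda\Big)\ge\frac12\ln\frac{K_n(\alpha)}{\nu_n}.$$

*In particular, for $n\ge5$, the difference between the bound (2) and $\mathrm{LP}^*(\alpha)$ tends to zero.*

*Proof.* Let $F$ be the distribution function of $R$. Take a nonzero continuous $\psi:(0,\infty)\to[0,1]$ with compact support, and set

$$g=-\psi m/T,\qquad w_i=g\big(F^{-1}(i/(\lambda+1))\big).$$

Since $g\circ F^{-1}$ is uniformly continuous, the Glivenko–Cantelli theorem gives $\max_i|w_i-g(R_{(i)})|\to0$ almost surely. By the law of large numbers, almost surely,

$$\frac L\lambda\to b_1:=\mathbb E\frac{\psi m^2}T,\qquad \frac1{\lambda d}\sum_iw_i^2\|V_{(i)}\|^2\to b_2:=\mathbb E\frac{\psi^2m^2}T\in(0,b_1].$$

Given all $Z_i$ and $\|V_i\|$, the directions of the $V_i$ are independent and uniform. As $\max_i\|V_i\|^2/\lambda\to0$, Lindeberg's theorem shows that $Q/\lambda$ converges in law to $b_2\chi^2_d$. Moreover, $\mathbb EQ/\lambda$ is bounded.

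We have $\mathbb E(L-\bar L)^2\le\lambda\sup g^2$, hence $\operatorname{Var}L=O(\lambda)$ by Lemma 3.1. For $0<b<b_1$, the event $E=\{L\ge b\lambda\}$ therefore has probability $1-O(1/\lambda)$. For $\varepsilon>0$,

$$2\,\mathrm{LP}(\alpha,\mathbf w)\ge\mathbb P(E)\ln(b^2\lambda)-\mathbb E[\mathbf 1_E\ln(\varepsilon+Q/\lambda)].$$

By uniform integrability, the last expectation tends to $\mathbb E\ln(\varepsilon+b_2\chi_d^2)$. Letting $\varepsilon\to0$ and $b\to b_1$, we find

$$\liminf_{\lambda\to\infty}\,(2\,\mathrm{LP}^*(\alpha)-\ln\lambda)\ge\ln\frac{b_1^2}{b_2\nu_n}\ge\ln\frac{b_1}{\nu_n}.$$

Finally, $b_1\to K_n(\alpha)$ as $\psi\uparrow1$. □

For nonnegative weights and learning rates, Theorems 2.3 and 3.2 hold with $K_n$ replaced by $\mathbb E[(-m)_+^2/T]$. In the first proof, replace $L$ by $L_+$ and use $\mathbb E[L_+^2\mid\mathbf R]\le\bar L_+^2+1$. In the second, take $\psi$ supported in $\{m<0\}$.

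A vanishing step-size ranks the samples exactly by their component along the gradient. The next theorem tells when a large population can do better.

**Theorem 3.3.** *Fix $n\ge2$ and let $\lambda\to\infty$. Then $\mathrm{LP}^*(0)=\frac12\ln(\lambda/\nu_n)+o(1)$. The gain $\sup_\alpha\mathrm{LP}^*(\alpha)-\mathrm{LP}^*(0)$ tends to zero if $n\ge7$, has a positive lower limit if $3\le n\le6$, and tends to infinity if $n=2$.*

*Proof.* Let $\alpha=0$ and $\|\mathbf w\|=1$. Then $Q\sim\chi_d^2$ is independent of $L$, and $\mathbb EL^2\le\lambda$. Hence $2\,\mathrm{LP}^*(0)\le\ln((d+\lambda)/\nu_n)$.

For $w_i\propto-\mathbb E\mathcal N_{i:\lambda}$, we have $\mathbb EL\sim\sqrt\lambda$. Also $\operatorname{Var}L\le1$, since $L$ is 1-Lipschitz in $(Z_i)_i$. Restricting Eq. (12) to $\{L\ge b\sqrt\lambda\}$, with $0<b<1$, gives $2\,\mathrm{LP}^*(0)\ge(1-O(1/\lambda))\ln(b^2\lambda/\nu_n)$. This proves the first claim.

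For $n\ge7$, we conclude with Theorem 2.3 and $K_n<1$. For $n\le6$, we conclude with Theorem 3.2, Theorem 2.5 and $K_2=\infty$. □

## 4 THE OPTIMAL STEP-SIZE

We now let $\min(n,\lambda)\to\infty$, with no relation between $n$ and $\lambda$. Eq. (12) is invariant under positive scaling of the weights, so we normalize $\sum_iw_i^2=1$. We define

$$\ell=-\sum_iw_i\,\mathbb E\mathcal N_{i:\lambda},\qquad a_{\mathbf w}=-\sum_iw_i^2\,\mathbb E\mathcal N_{i:\lambda},$$

and make two assumptions, with a constant $B\ge1$.

**(A1)** The weights are spread over the population: $\lambda\sum_iw_i^4\le B$.

**(A2)** The weights favor good ranks: $\ell\ge\sqrt\lambda/B$.

For large $\lambda$, both hold for the logarithmic weights, for equal weights on the best $\mu$ samples with $\mu/\lambda$ bounded away from 0 and 1, and for Arnold's weights $w_i\propto-\mathbb E\mathcal N_{i:\lambda}$. This follows from Riemann sums and the $L^2$ convergence recalled in the notations. For Arnold's weights we also use $\sum_i(\mathbb E\mathcal N_{i:\lambda})^4\le3\lambda$.

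The Cauchy–Schwarz inequality gives $\ell^2\le\lambda$ and $|a_{\mathbf w}|\le\sqrt B$. We abbreviate

$$s^2=\frac{d\alpha^2}2,\qquad c=\frac1{\sqrt{1+s^2}},\qquad\gamma=\frac{\ell^2}d,\qquad\omega=\frac\gamma{1+\gamma},$$

and note that $n\omega\to\infty$. We fix $s_0>0$. The $O$ and $o$ terms in this section are uniform over $s\le s_0$ and over all weights that satisfy (A1) and (A2).

We first compare $m$ with the standard normal variable $N=\Phi^{-1}(F(R))$, where $F$ is the distribution function of $R$. We use the following result of Ledoux, Nourdin and Peccati [12, Proposition 3.1]. If a centered variable $Y$ satisfies $\mathbb E[Y\psi(Y)]=\mathbb E[\tau(Y)\psi'(Y)]$ for all smooth test functions $\psi$, then its quadratic Wasserstein distance to $\mathcal N(0,1)$ is at most $\|\tau(Y)-1\|_2$.

**Lemma 4.1.** *For $n\ge5$ and $0<s\le s_0$, we have $\operatorname{Var}(Z\mid R)\le s^2$ and $\|m-cN\|_2=O(s^2/\sqrt n)$.*

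*Proof.* By Lemma 2.1, $\operatorname{Var}(Z\mid R)=\alpha^2u\theta\le s^2$. From $(Ap_n)'=-mp_n$ we get $\mathbb E[m\psi(m)]=\mathbb E[\tau\psi'(m)]$ with

$$\tau=A^2(1+\theta)=\frac{u(1+\theta)}{u+d+\theta}=1-\theta-\frac H{u+d+\theta}.$$

The last bound of Lemma 2.1 gives $0\ge H=d-\theta(2u+d-1+\theta)\ge-2\theta$. With both bounds on $\theta$, we obtain, uniformly in $R$,

$$1-\tau=(1+O(1/n))\,\theta_0,\qquad\theta_0:=\frac d{2u+d}=\frac{s^2}{T+s^2}.$$

The difference $|\theta_0-(1-c^2)|$ is at most $2s^2\alpha|m|$ if $T\ge\frac12$, and at most $1\le(2\alpha|m|)^3$ otherwise. Since $\|m\|_p\le\|Z\|_p$ and $\alpha^2=2s^2/d$, it follows that $\|\tau-c^2\|_2=O(s^2/\sqrt n)$.

We apply the quoted result to $m/c$, with $\tau/c^2$ in place of $\tau$. On the real line, the Wasserstein distance is attained by the increasing coupling, which is $(m/c,N)$. □

The $N_i$ are independent, standard normal, and ordered like the $R_i$. We define $x_0$, $\xi$ and $\zeta$ by

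$$x_0=-\frac1\ell\sum_iw_iN_{(i)},\qquad\frac L\ell=cx_0+\xi,\qquad\frac Qd=1+\zeta .$$

**Lemma 4.2.** *Assume (A1), (A2) and $0<s\le s_0$. For each fixed $p\ge2$:*

*(a) $\|x_0-1\|_p=O(\lambda^{-1/2})$ and $\|L-\mathbb EL\|_p=O(1)$;*

*(b) $\|\mathbb E[\xi\mid\mathbf R]\|_2=o(s^2)$ and $\|\xi\|_2=o(s)$;*

*(c) $\|\mathbb E[\zeta\mid\mathbf R]+c\,a_{\mathbf w}\alpha\|_2=o(\alpha)$;*

*(d) $\|\zeta\|_p=O(n^{-1/2})$ and $\mathbb E\zeta^2=2/d+o(s^2+1/n)$;*

*(e) $\|\ln(1+\zeta)\|_2=O(\ln n)$.*

*Proof.* For a function $\psi$ of one sample, (A1) gives $\sum_iw_i^2|\psi_{(i)}|\le(\frac B\lambda\sum_i\psi_i^2)^{1/2}$. Hence

$$\Big\|\sum_iw_i^2|\psi_{(i)}|\Big\|_p\le\sqrt B\,\|\psi\|_p\qquad(p\ge2). \tag{13}$$

(a) The variable $\ell x_0$ has mean $\ell$ and is 1-Lipschitz in $(N_i)_i$, which gives the first estimate. Given $\mathbf R$, the difference $L-\bar L$ is a sum of independent centered variables. For $p\ge4$, the Marcinkiewicz–Zygmund inequality and Eq. (13), applied to $(Z-m)^2$, give $\|L-\bar L\|_p=O(1)$. Lemma 3.1 bounds $\bar L-\mathbb EL$.

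(b) By the Cauchy–Schwarz inequality, $\|\mathbb E[\xi\mid\mathbf R]\|_2\le\sqrt\lambda\,\|m-cN\|_2/\ell$. Lemma 4.1 shows that this is $O(s^2/\sqrt n)$ and that $\operatorname{Var}(\xi\mid\mathbf R)\le s^2/\ell^2$.

(c) By Lemma 2.1, $\mathbb E[\zeta\mid\mathbf R]=\alpha\sum_iw_i^2m_{(i)}$. By Eq. (13) and Lemma 4.1, this sum differs from $c\sum_iw_i^2N_{(i)}$ by $o(1)$ in $L^2$. The latter has mean $-ca_{\mathbf w}$. By its Lipschitz property, its variance is at most $\sum_iw_i^4=o(1)$.

(d) Let $\eta=\|V\|^2/d-1$, so that $\|\eta\|_p=O(n^{-1/2})$. With $b_i=w_i\|V_{(i)}\|/\sqrt d$ and $\Theta_i=V_{(i)}/\|V_{(i)}\|$, we have $\zeta=\zeta_1+\zeta_2$, where

$$\zeta_1=\sum_iw_i^2\eta_{(i)}=\sum_ib_i^2-1,\qquad\zeta_2=\sum_{i\ne j}b_ib_j\langle\Theta_i,\Theta_j\rangle .$$

Eq. (13) gives $\|\zeta_1\|_p=O(n^{-1/2})$. Let $\mathcal G$ be generated by all $Z_i$ and $\|V_i\|$. Given $\mathcal G$, the $\Theta_i$ are independent and uniform. Multiplying them by independent $\chi_d$ radii turns $\zeta_2$ into a Gaussian quadratic form with $L^2$-norm at most $\sqrt{2d}\,(1+\zeta_1)$. By hypercontractivity, its $L^p$-norm is at most $p-1$ times as large. Averaging it over the radii returns $(\mathbb E\chi_d)^2\zeta_2$, and $(\mathbb E\chi_d)^2\ge d-1$. Jensen's inequality thus gives $\|\zeta_2\|_p=O(n^{-1/2})$.

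For the second moment, note that $\mathbb E[\zeta_2\mid\mathcal G]=0$ and $\max_iw_i^2=o(1)$. Using Eq. (13) and (c),

$$\mathbb E\zeta_2^2=\frac2d\,\mathbb E\Big[(1+\zeta_1)^2-\sum_iw_i^4(1+\eta_{(i)})^2\Big]=\frac2d+o(1/n),$$

$$\mathbb E\zeta_1^2=\|\mathbb E[\zeta\mid\mathbf R]\|_2^2+\mathbb E\sum_iw_i^4\operatorname{Var}(\eta\mid R)_{(i)}=O(\alpha^2)+o(1/n).$$

The claim follows because $\alpha^2=o(s^2)$.

(e) Given $\mathcal G$, let $Y$ be the first coordinate of $\sum_ib_i\Theta_i$, scaled to variance one. For $d\ge3$ it is a sum of independent log-concave variables. Its density is therefore log-concave, and bounded by an absolute constant. Now $1+\zeta\ge Y^2(1+\zeta_1)/d$, and concavity of the logarithm gives

$$\zeta\ge\ln(1+\zeta)\ge\ln Y^2-\ln d+\sum_iw_i^2\ln(1+\eta_{(i)}).$$

We conclude with (d) and Eq. (13). □

The next theorem resolves the dependency on $\alpha$ finely enough to locate the maximum.

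**Theorem 4.3.** *Assume (A1) and (A2). As $\min(n,\lambda)\to\infty$, we have $2\,\mathrm{LP}(0,\mathbf w)=\ln(1+\gamma)+o(\omega)$ and, uniformly for $s\le s_0$,*

$$2\,\mathrm{LP}(\alpha,\mathbf w)-2\,\mathrm{LP}(0,\mathbf w)=\ln\Big(1-\frac{\omega s^2}{1+s^2}\Big)+\omega\,\big(a_{\mathbf w}\alpha+o(s^2+1/n)\big). \tag{14}$$

*Proof.* Let $\alpha>0$, $x=L/\ell$ and $q=1+\zeta$. Then $2\,\mathrm{LP}(\alpha,\mathbf w)=\omega\,\mathbb Eh(x,q)$, where

$$h(x,q)=\frac1\omega\ln\Big(1+\frac{\gamma\,\beta(x)^2}q\Big),\qquad\beta(x)=x_+ .$$

*Step 1: derivatives that are bounded uniformly in $\gamma$.* Let $c_0=(1+s_0^2)^{-1/2}$. If $\gamma>1$, we replace $\beta$ by a fixed smooth nondecreasing function that equals $c_0/4$ for $x\le0$ and $x$ for $x\ge c_0/2$. In this case $\lambda>d$, and Lemma 4.2(a,b) gives $\mathbb P(x<c_0/2)=O(\lambda^{-4})$. On that event, both versions of $h$ lie between $0$ and $2\ln(1+\lambda)+2|\ln q|$. By Lemma 4.2(e), the replacement changes $\mathbb Eh$ by $O(\lambda^{-2}\ln\lambda)=o(1/n)$.

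For all $\gamma$, the ratio $(1+\gamma)/(q+\gamma\beta^2)$ is now bounded on $q\ge\frac12$. From

$$h_x=\frac{2(1+\gamma)\beta\beta'}{q+\gamma\beta^2},\qquad h_q=-\frac{(1+\gamma)\beta^2}{q(q+\gamma\beta^2)}$$

we see that, on $q\ge\frac12$, the function $h_x$ is $O(1)$-Lipschitz in $x$, and

$$h_x,\ h_{xq},\ h_{xqq}=O(1+|x|),\qquad h_q,\ h_{qq},\ h_{qqq}=O(1+x^2).$$

*Step 2: Taylor expansion.* With $y=cx_0$ and all derivatives taken at $(y,1)$, we write

$$h(x,q)=h(y,1)+h_x\xi+h_q\zeta+\tfrac12h_{qq}\zeta^2+\mathrm{Rem}.$$

Then

$$|\mathrm{Rem}|\le O\big(\xi^2+(1+y^2)(|\xi\zeta|+|\zeta|^3)\big)+\omega^{-1}|\ln q|\,\mathbf 1_{\zeta<-1/2}.$$

For $\zeta\ge-\frac12$, this follows by expanding first in $x$ and then in $q$. For $\zeta<-\frac12$, we use $|h(x,q)-h(x,1)|\le|\ln q|/\omega$, expand $h(x,1)$ in $x$, and note that $|\zeta|+\zeta^2=O(|\zeta|^3)$.

By Lemma 4.2 and Hölder's inequality, the first term has expectation $o(s^2+1/n)$. The second has expectation $O(n^{-2}\ln n)$, because $1/\omega=O(n)$ and $\mathbb P(\zeta<-\frac12)=O(n^{-6})$.

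*Step 3: the main terms.* The variable $y$ is a function of $\mathbf R$, and $\|y-c\|_p=o(1)$. We also have $h_q(1,1)=-1$, $c=1+O(s^2)$, $\alpha=o(1)$ and $\alpha=O(s^2+1/n)$. Lemma 4.2(b,c,d) therefore gives

$$\mathbb E[h_x\xi]=o(s^2),\qquad\mathbb E[h_q\zeta]=a_{\mathbf w}\alpha+o(s^2+1/n),$$

$$\tfrac12\mathbb E[h_{qq}\zeta^2]=h_{qq}(1,1)/d+o(s^2+1/n).$$

Moreover, by Lemma 4.2(a),

$$\mathbb Eh(y,1)-\mathbb Eh(x_0,1)=-\int_c^1\mathbb E[x_0h_x(tx_0,1)]\,\mathrm dt=h(c,1)-h(1,1)+o(s^2).$$

The number $J=\mathbb Eh(x_0,1)+h_{qq}(1,1)/d$ does not depend on $\alpha$, and $J=h(1,1)+o(1)$. We have shown that

$$\frac2\omega\mathrm{LP}(\alpha,\mathbf w)=J+h(c,1)-h(1,1)+a_{\mathbf w}\alpha+o(s^2+1/n).$$

The error is uniform in $\alpha$, so by continuity this also holds at $\alpha=0$. Both claims follow from $\omega h(c,1)=\ln(1+\gamma c^2)$. □

Since $\omega\le\ln(1+\gamma)\le(1+s^2)\ln(1+\gamma c^2)$, the theorem implies

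$$\mathrm{LP}(\alpha,\mathbf w)=\frac{1+o(1)}2\,\ln\Big(1+\frac{\ell^2}{n\,(1+n\alpha^2/2)}\Big). \tag{15}$$

Arnold's weights have $\ell^2\sim\lambda$. Comparing with Eq. (3), and using $\ln(n/\nu_n)=O(1/n)=o(\omega)$, we obtain a second sharpness result.

**Corollary 4.4.** *If $\min(n,\lambda)\to\infty$ and $n\alpha^2$ stays bounded, then perfect line search with the weights $w_i\propto-\mathbb E\mathcal N_{i:\lambda}$ attains the bound (2) up to a factor $1+o(1)$.*

Eq. (14) displays two opposite effects of the step-size. The lengths of the samples disturb the ranking, at a cost that is quadratic in $\alpha$. Selection also favors samples with a short orthogonal part, with a gain that is linear in $\alpha$. For small $s$, both effects carry the same factor $\omega$, so the population size cancels from their balance.

**Theorem 4.5.** *Assume (A1) and (A2), and let $\min(n,\lambda)\to\infty$. Eventually, $\mathrm{LP}(\cdot,\mathbf w)$ attains its maximum over $[0,\infty)$, and every maximizer $\alpha^*$ satisfies*

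$$n\alpha^*=(a_{\mathbf w})_++o(1).$$

*For the logarithmic weights,*

$$n\alpha^*\to a_\infty=-\int_0^{1/2}\ln^2(2p)\,\Phi^{-1}(p)\,\mathrm dp\approx1.9 .$$

*Proof.* Take $s_0=2B$. For $s>s_0$ and $n\ge13$, Eq. (3) gives $\lambda K_n(\alpha)\le2\lambda/s_0^2\le\ell^2/2$. By Theorems 2.3 and 4.3,

$$2\,\mathrm{LP}(\alpha,\mathbf w)\le\ln\Big(1+\frac\gamma2\Big)+\frac2{n-2}\le2\,\mathrm{LP}(0,\mathbf w)-\frac\omega2+o(\omega).$$

By continuity, a maximizer therefore exists, and every maximizer has $s\le s_0$. At a maximizer, the left side of Eq. (14) is nonnegative, hence

$$\frac{s^2}{1+s_0^2}\le a_{\mathbf w}\alpha+o(s^2+1/n).$$

This forces $n\alpha=O(1)$. For $\alpha=a/d$ with $a\ge0$ bounded, Eq. (14) becomes

$$\frac{2d}\omega\big(\mathrm{LP}(\alpha,\mathbf w)-\mathrm{LP}(0,\mathbf w)\big)=a_{\mathbf w}a-\frac{a^2}2+o(1),$$

which proves the first claim.

For the logarithmic weights, $p\mapsto\lambda w_{\lceil\lambda p\rceil}^2$ converges in $L^2(0,1)$ to $\ln^2(2p)\mathbf 1_{p<1/2}$, whose integral is one. Hence $a_{\mathbf w}\to a_\infty$. □

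For equal weights, $a_{\mathbf w}$ is the progress coefficient $c_{\mu/\mu,\lambda}$. The classical optimum with learning rate one, for $n\to\infty$ at fixed $\lambda$, is $n\alpha=\mu\,c_{\mu/\mu,\lambda}$ [6]. The line search thus removes precisely the factor $\mu$ from this formula.

### 4.1 Comparison with Learning Rate One

The efficiency also gives a short proof that the progress with learning rate one saturates, as predicted in [14].

**Theorem 4.6.** *Let $n\ge5$, let the weights be fixed, nonnegative and sum to one, and let $\mu_{\mathrm w}=1/\sum_iw_i^2$. With learning rate one and any step-size, the expected log-progress is at most*

$$\sqrt{\frac{2\lambda}{(n-2)\,\mu_{\mathrm w}}}+\frac1{n-2}.$$

*Proof.* The new mean has squared norm $(\rho-L)^2+Q$, and $\rho-\bar L=\rho\sum_iw_iT_{(i)}$. By the Cauchy–Schwarz inequality,

$$(\rho-\bar L)^2\le\big((\rho-L)^2+Q\big)\Big(1+\frac{(L-\bar L)^2}Q\Big).$$

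The log-progress is thus at most

$$-\ln\sum_iw_iT_{(i)}+\frac12\ln\Big(1+\frac{(L-\bar L)^2}Q\Big).$$

The second term does not depend on the scale of the weights. By Eq. (9) and Lemma 2.2, its expectation is at most $\frac12\ln(n/\nu_n)\le1/(n-2)$.

By convexity and $|\ln T|\le|T-1|/\sqrt T$, the first term is at most $\alpha\sum_iw_i|m_{(i)}|/\sqrt{T_{(i)}}\le\alpha\sqrt{\Lambda/\mu_{\mathrm w}}$. We conclude with Jensen's inequality, $\mathbb E\Lambda=\lambda K_n$ and Lemma 2.4. □

For the logarithmic weights, $\lambda/\mu_{\mathrm w}\to4$, so the bound is $O(n^{-1/2})$. By Eq. (15), as $\min(n,\lambda)\to\infty$, perfect line search therefore increases the maximal convergence rate by a factor of at least a constant times

$$\sqrt n\,\ln(1+\lambda/n).$$

This speedup comes from the size of the learning rate, in line with [1]. Indeed, by Jensen's inequality, the constant learning rate $\rho\,\mathbb EL/\mathbb E[L^2+Q]$ has expected log-progress at least $\frac12\ln(1+(\mathbb EL)^2/(\operatorname{Var}L+\mathbb EQ))$. By Lemma 4.2, this matches Eq. (15) to first order.

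## 5 SUMMARY AND DISCUSSION

We have bounded the progress on the sphere function, for $n\ge5$, of every ES that recombines independent isotropic Gaussian samples with weights computed from their $f$-values. The bound holds for every population size, step-size and learning rate rule. Perfect line search with fixed rank-based weights of both signs attains it as $\lambda\to\infty$ in fixed dimension. It also attains it to first order when $n$ and $\lambda$ grow together with $n\alpha^2$ bounded. In these limits, exact $f$-values yield no better weights than ranks do.

The results bear on all three observations of [8]. The moderate speedup reflects the population sizes that were simulated: it is unbounded when $n\to\infty$ and $\lambda/\sqrt n\to\infty$. The dependency on the step-size cannot be removed without giving up speed, since for $n\ge7$ an offspring is worth less than $1/(1+(n-7)\alpha^2/2)$ under any weights and learning rate. The optimal step-size with logarithmic weights is asymptotically independent of the population size.

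The last fact is less of an obstacle than it may seem. By Eq. (15), every $\alpha=o(n^{-1/2})$ achieves a fraction $1-o(1)$ of the maximal rate as $n$ and $\lambda$ grow. Step-sizes far above the optimum $a_\infty/n$ thus remain available at little cost.

We do not prove the bound (2) for $n\le4$, where the bi-Laplacian in Lemma 2.2 no longer has the required sign. Theorem 3.3 does not need it there. The expansions of Section 4 are asymptotic and give no numerical guarantee for the small values of $n$ and $\lambda$ simulated in [8]. Mirrored, orthogonal or constant-length samples, and weights that use the sampled vectors themselves, fall outside Algorithm 1. In dimension $n\ge5$, an algorithm can exceed the bound (2) only by leaving this class.
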